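\documentclass[preprint,amsmath,amssymb,aps,prl]{revtex4-2}

\begin{document}

\title{Threshold Heterogeneity Raises the Maximal Number of Stable States of $n$ Izhikevich Mean-Field Populations from Order $3^n$ to Order $4^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Neurons differ between cell types and also within each type.
How many stable patterns of activity can these two forms of diversity support?
We answer this question, up to an absolute constant factor, for the mean-field equations that Gast, Solla, and Kennedy derived for Izhikevich neurons with conductance-based synapses and Lorentzian spike thresholds.
For a circuit of $n$ cell types, $h$ of which are heterogeneous, we prove that the largest number of linearly stable equilibria over all parameter values is of order $4^h3^{n-h}$.
An isolated type is at most bi-stable, yet in a circuit a homogeneous type is worth three states and a heterogeneous type is worth four.
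The circuits that attain this order are finely tuned, but they need only shunting synapses and arbitrarily narrow threshold distributions.
In these equations, within-type heterogeneity thus permits exponentially more stable states than any circuit of equally many homogeneous types can have.
\end{abstract}

\maketitle

\section{The Study of Multi-Stability in Heterogeneous Circuits}

A neural circuit with several stable patterns of activity can hold information by remaining in one of them.
Cortical circuits are built from dozens of cell types \cite{lim}, each of which is itself variable.
Gast, Solla, and Kennedy \cite{gast22} called these two forms of diversity between-type and within-type heterogeneity.
Using the Lorentzian ansatz \cite{ott,luke,mpr}, they derived mean-field equations for coupled populations of Izhikevich neurons \cite{izh} with distributed spike thresholds.
Their bifurcation diagrams for one, two, and three cell types show bi-stable regimes that shrink with excitatory heterogeneity and can widen with inhibitory heterogeneity.
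They proposed that heterogeneity controls the dynamic repertoire of a circuit.

How large can that repertoire be, and does within-type heterogeneity add anything to it that a suitable wiring of homogeneous types could not?
Later studies developed the model \cite{gast23,gast24} and found multi-stability numerically for threshold distributions fitted by mixtures of Lorentzians \cite{gast26}.
For $n$ cell types, however, we know of no count beyond the $2^n$ stable states of uncoupled bi-stable populations.
Products of this kind also give $2^n$ stable states among $3^n$ equilibria in sigmoidal rate networks \cite{cheng}, and $3^n$ stable states when each unit is already tri-stable \cite{avram}.
Other work counts stable states under random coupling \cite{stern,marino}, or bounds their number by $2^{n-1}$ in competitive threshold-linear networks \cite{curto}.

Here we determine the maximum for the equations of Ref.~\cite{gast22}, up to a constant factor and with all parameters free.
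Each homogeneous type contributes a factor of three and each heterogeneous type a factor of four.
The factor of four is a collective effect, because a single heterogeneous population has at most three equilibria, stable or not.
It arises from the way that shunting conductances enter the stationary equations.

Our upper bound combines B\'ezout's theorem with an index count of the kind used in Ref.~\cite{curto}.
The construction borrows three further ideas: geometrically graded coefficients, as in the Klee--Minty cube \cite{klee}; the storage of many digits in one analog variable that a cascade reads in turn \cite{siegelmann,telgarsky}; and stabilization by separated time scales \cite{fisher}.

\section{Mean-Field Models of Circuits with Many Cell Types}

\subsection{The Circuit}

Cell type $i$ has capacitance $C_i>0$, leakage parameter $k_i>0$, resting potential $v_{r,i}$, and a Lorentzian distribution of thresholds with center $\bar v_{\theta,i}>v_{r,i}$ and half-width $\Delta_i\ge0$.
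All synapses made by type $j$ have the same reversal potential $E_j$.
After the rescaling given in Appendix A, the mean-field equations of Ref.~\cite{gast22} read
\begin{subequations}\label{eq:mf}
\begin{align}
\dot x_i&=\delta_iw_i+x_i(2w_i-a_i),\\
\dot w_i&=w_i(w_i-a_i)-x_i(x_i+\delta_i)-u_i+I_i+\sum_jJ_{ij}e_{ij}s_j,\\
\tau^u_i\dot u_i&=b_iw_i+\kappa_ix_i-u_i,\\
\tau^s_i\dot s_i&=x_i-s_i,
\end{align}
\end{subequations}
where $a_i=\theta_i+\sum_jJ_{ij}s_j$ and
\begin{equation}
(\theta_i,\ \delta_i,\ e_{ij})=\frac{k_i}{C_i}\,(\bar v_{\theta,i}-v_{r,i},\ \Delta_i,\ E_j-v_{r,i}).
\end{equation}
The variables $x_i,w_i,u_i,s_i$ measure the firing rate, the mean potential above rest, the recovery current, and the synaptic activation.
The couplings $J_{ij}$ are nonnegative and the time constants are positive.
The input $I_i$ and the recovery parameters $b_i,\kappa_i$ are real.

We call type $i$ \textit{heterogeneous} if $\Delta_i>0$ and \textit{homogeneous} if $\Delta_i=0$.
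A \textit{stable state} is an equilibrium of eqs.~\eqref{eq:mf} with all $x_i\ge0$ whose Jacobian is Hurwitz, meaning that all its eigenvalues have negative real part.
Let $S(n,h)$ be the largest number of stable states among all circuits of $n$ types, exactly $h$ of which are heterogeneous.

\medskip\noindent\textbf{Theorem.}
\textit{For $n\ge4$ and $0\le h\le n$,}
\begin{equation}\label{eq:main}
2^{-11}\,4^h3^{n-h}\ \le\ S(n,h)\ \le\ \tfrac12\left(4^h3^{n-h}+1\right).
\end{equation}
\textit{The upper bound holds for all $n\ge1$.
The lower bound can be met with all $\kappa_i=0$ and with any prescribed values of $C,k,v_r$ shared by all types.
Given $v^*>v_r$, one can require in addition that all of $\Delta_i$, $|\bar v_{\theta,i}-v^*|$, and $|E_i-(v_r+v^*)/2|$ be smaller than any prescribed positive number.}
\medskip

The last condition places every reversal potential between rest and the mean threshold, so that all synapses are shunting.

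\subsection{Derivation of the Stationary Equations}

In terms of $z_i=2x_i+\delta_i$ and $\gamma_i=a_i-2w_i$, the first two mean-field equations become
\begin{subequations}\label{eq:zw}
\begin{align}
\dot z_i&=\delta_ia_i-\gamma_iz_i,\\
4\dot w_i&=\gamma_i^2-a_i^2-z_i^2+\delta_i^2-4u_i+4I_i+4\sum_jJ_{ij}e_{ij}s_j.
\end{align}
\end{subequations}
At an equilibrium, $s_i=x_i$ and $u_i=b_iw_i+\kappa_ix_i$.
With these substitutions $a_i$ is an affine function of the vector $z$, and $-4\dot w_i$ and $-\dot z_i$ equal
\begin{equation}\label{eq:FG}
F_i=z_i^2+a_i^2-\gamma_i^2-2b_i\gamma_i-L_i,\qquad G_i=\gamma_iz_i-\delta_ia_i,
\end{equation}
respectively.
Here $L_i=\delta_i^2-2b_ia_i-4\kappa_ix_i+4I_i+4\sum_jJ_{ij}e_{ij}x_j$ is also affine in $z$.

A heterogeneous type with $x_i\ge0$ has $z_i>0$.
A homogeneous type is either \textit{silent}, with $z_i=0$, or \textit{active}, with $z_i>0$ and $\gamma_i=0$.
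If no type is silent, we can eliminate $\gamma_i=\delta_ia_i/z_i$ and obtain a polynomial system $P(z)=0$, where
\begin{equation}\label{eq:P}
P_i=\begin{cases}
z_i^2(z_i^2+a_i^2-L_i)-2b_i\delta_ia_iz_i-\delta_i^2a_i^2,&\delta_i>0,\\
z_i^2+a_i^2-L_i,&\delta_i=0.
\end{cases}
\end{equation}
For a single heterogeneous population, $P$ is a quartic with $P(0)\le0$ and a positive leading coefficient.
One of its roots is therefore nonpositive, which leaves at most three equilibria with a nonnegative rate.

We call a solution of a square system of equations \textit{nondegenerate} if the Jacobian is invertible there.
By the implicit function theorem, a finite set of such solutions persists under small smooth changes of the equations, and so do any strict inequalities that they satisfy.

\section{Effects of Neural Heterogeneity on the Number of Stable States}

\subsection{An Upper Bound for All Circuits}

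We first consider a circuit of $h$ heterogeneous and $\nu$ homogeneous types, with $h+\nu\ge1$, and count the stable states in which no type is silent.

Every such state has $\det(\partial P/\partial z)>0$.
To see this, note that the negative of a Hurwitz matrix has positive determinant.
The $(u,s)$ block of the negative Jacobian is diagonal and positive, so its Schur complement gives $\det\partial(G,F)/\partial(z,w)>0$.
Replacing $w$ by $\gamma$ multiplies the sign by $(-1)^{h+\nu}$, and so does exchanging $F$ with $G$.
Hence $\det\partial(F,G)/\partial(z,\gamma)>0$.
Since $\partial G/\partial\gamma=\mathrm{diag}(z_i)$ is positive, eliminating $\gamma$ preserves this sign.
Finally, $P_i$ is a positive multiple of the reduced $F_i$.

Now take any finite set of these states, and a large cube $[-R,R]^{h+\nu}$ that contains their vectors $z$ in its interior.
On a face $|z_i|=R$ we have $z_i^2-L_i\ge R^2-O(R)$.
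For a heterogeneous type we also have
\[
(R^2-\delta_i^2)a_i^2-2b_i\delta_ia_iz_i\ \ge\ -\frac{b_i^2\delta_i^2R^2}{R^2-\delta_i^2}.
\]
Thus $P_i>1$ on that face when $R$ is large.
By Sard's theorem we can choose a regular value $t$ of $P$ arbitrarily close to zero.
Our states continue to distinct solutions of $P=t$ with positive Jacobian determinant.

At every boundary point of the cube, some component of $P-t$ is positive.
The straight-line homotopy from $P-t$ to the constant $(1,\dots,1)$ therefore has no zero on the boundary, and the Brouwer degree of $P-t$ vanishes \cite{milnor}.
It follows that exactly half of the solutions in the cube have positive Jacobian determinant.
By B\'ezout's theorem, the number of nondegenerate solutions is at most the product of the degrees \cite{bcr}, which is $4^h2^\nu$.
There are thus at most $4^h2^\nu/2$ stable states without silent types.

It remains to allow silent types.
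For a silent type, the linearized equations of $(x_i,s_i)$ involve no other variables, while $(w_i,u_i)$ enter no other linearized equations.
The Jacobian is therefore block triangular.
Deleting the silent types leaves a stable state of the smaller circuit, and that state determines $(\gamma_i+b_i)^2$ for each silent type through $F_i=0$.
The $(w_i,u_i)$ block has determinant $(\gamma_i+b_i)/\tau_i^u$, which must be positive, so $\gamma_i$ is determined too.
Summing over the sets of active homogeneous types gives
\[
\sum_{\nu=0}^{n-h}\binom{n-h}{\nu}\frac{4^h2^\nu}{2}=\frac{4^h3^{n-h}}2.
\]
When $h=0$, the term $\nu=0$ must be counted as $1$ rather than $1/2$.
This proves the upper bound in eq.~\eqref{eq:main}.
In particular, a single population is at most bi-stable.

\subsection{Mean-Field Dynamics with Shunting Synapses}

We construct the lower bound in a limit of eqs.~\eqref{eq:mf}, in which the threshold distributions are narrow and the reversal potentials approach the midpoint between rest and threshold:
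\begin{subequations}\label{eq:lim}
\begin{align}
\dot z_i&=c_i+z_i(V_i-y_i),\\
2\dot V_i&=V_i^2-z_i^2+2(b_i-V_i)y_i-H_i-U_i,\\
\tau_i^u\dot U_i&=2b_iV_i-U_i,\\
\tau_i^s\dot p_i&=z_i/\mu_i-p_i.
\end{align}
\end{subequations}
Here $V_i$ and $U_i$ are shifted voltage and recovery variables, and $p_i$ is the synaptic activation in units set by $\mu_i>0$.
A type is heterogeneous if $c_i>0$ and homogeneous if $c_i=0$.
It receives a conductance and a current,
\begin{equation}\label{eq:inputs}
y_i=\bar y_i+\sum_jW_{ij}p_j,\qquad H_i=\bar H_i+\sum_jW_{ij}d_jp_j,
\end{equation}
where $W_{ij}\ge0$, the constants $\bar y_i,\bar H_i$ are arbitrary, and $d_j$ encodes the reversal potential of type $j$.

With $\gamma_i=y_i-V_i$, the equilibria of eqs.~\eqref{eq:lim} correspond to the solutions of
\begin{equation}\label{eq:stat}
\mu_i^2p_i^2+y_i^2+H_i=\gamma_i^2+2b_i\gamma_i,\qquad p_i\gamma_i=c_i/\mu_i.
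\end{equation}
We call a solution \textit{admissible} if, for every $i$, the numbers $p_i$ and $\gamma_i$ are nonnegative and not both zero.
The second equation shows that admissibility survives small perturbations with $c_i\ge0$.
Appendix A proves that any finite set of linearly stable admissible equilibria of eqs.~\eqref{eq:lim} gives equally many stable states of eqs.~\eqref{eq:mf}, with the parameter restrictions stated in the theorem.

Until the last step we assume that $h\le m$, where $m=n-4$, and we put
\[
N=4^h3^{m-h}.
\]
The types are numbered $0,\dots,m+3$.
Types $1,\dots,h$ are heterogeneous and will take four values each, while types $h+1,\dots,m$ are homogeneous and will take three.
The remaining four types are auxiliary.
Appendix C lists the parameters and the order in which they are chosen.

\subsection{Four Solutions per Heterogeneous Type}

We begin with types $0,\dots,m$ and an additional real unknown $\xi$, which an auxiliary type will later supply.
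Put $\beta=h+1$.
For $0\le j\le h$, set $\mu_j=\mu$ and $d_j=2\beta\,3^{h-j}$, and use the inputs
\begin{equation}\label{eq:chain}
y_j^0=\xi+\sum_{l=0}^jp_l,\qquad H_j^0=\sum_{l=0}^jd_lp_l-d_0^2-j.
\end{equation}
For $h<j\le m$, set $\mu_j=1$ and $d_j=6$, and use
\begin{equation}\label{eq:hom}
y_j^0=-p_j,\qquad H_j^0=4-6p_j.
\end{equation}
The negative self-coupling in eq.~\eqref{eq:hom} will disappear in the next subsection.
The heterogeneous types have $c_j=\mu^2$ and $b_j=-\beta$.
All other types have $c_j=0$ and $b_j=3/2$.

We claim that, for small $\mu>0$, eqs.~\eqref{eq:stat} with these inputs and the closing condition $y_h^0=0$ have at least $N$ nondegenerate admissible solutions that satisfy
\begin{equation}\label{eq:drive}
2y_j^0+d_j>0,\qquad 0\le j\le m.
\end{equation}

Each type $j>h$ is uncoupled from the rest and obeys $2(p_j-1)(p_j-2)=\gamma_j^2+3\gamma_j$ and $p_j\gamma_j=0$.
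The three solutions $(p_j,\gamma_j)=(1,0),(2,0),(0,1)$ are nondegenerate and satisfy eq.~\eqref{eq:drive}.

The equations for $j\le h$ are polynomial in $\mu$, and we solve them at $\mu=0$.
With $\sigma_j=-(y_j^0)^2-H_j^0$ they read
\begin{equation}\label{eq:mu0}
\gamma_j^2+2b_j\gamma_j+\sigma_j=0,\qquad p_j\gamma_j=0.
\end{equation}
Because $y_{j-1}^0=y_j^0-p_j$, consecutive types are related by the identity
\begin{equation}\label{eq:key}
\sigma_j-\sigma_{j-1}=p_j^2-(d_j+2y_j^0)\,p_j+1,\qquad 1\le j\le h.
\end{equation}
The positive sign of $p_j^2$ is what makes the construction work.
The function $\sigma_j$ is concave along every straight line, but it is convex in $p_j$ when $\sigma_{j-1}$ and $y_j^0$ are held fixed.
It can then be positive at $p_j=0$ and still have two positive zeros.

Choose any subset $A\subseteq\{1,\dots,h\}$.
For $j\in A\cup\{0\}$ impose $\gamma_j=0$, so that $\sigma_j=0$.
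For the other indices $j\le h$ impose $p_j=0$.
We solve the remaining equations in two passes.

The first pass runs upward.
If $p_j=0$, then eq.~\eqref{eq:key} gives $\sigma_j=\sigma_{j-1}+1$.
Hence $\sigma_j$ is the distance from $j$ to the preceding element of $A\cup\{0\}$, and $1\le\sigma_j\le h<\beta^2$.
Equation~\eqref{eq:mu0} then has the two simple positive roots
\begin{equation}\label{eq:low}
\gamma_j=\beta\pm\sqrt{\beta^2-\sigma_j}.
\end{equation}

The second pass runs downward from $j=h$.
The closing condition gives $y_j^0=-\sum_{l=j+1}^hp_l$.
Suppose that $0\le p_l<d_l$ has been chosen for all $j<l\le h$.
Since $2\sum_{l=j+1}^hd_l=d_j-2\beta$, we have
\begin{equation}\label{eq:range}
2\beta\le d_j+2y_j^0\le d_j.
\end{equation}
For $j\in A$, eq.~\eqref{eq:key} becomes
\begin{equation}\label{eq:high}
p_j^2-(d_j+2y_j^0)\,p_j+1+\sigma_{j-1}=0.
\end{equation}
Its constant term lies in $[1,h]$, so by eq.~\eqref{eq:range} it has two simple roots in $(0,d_j)$.
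Either root continues the induction.
At the end, eq.~\eqref{eq:range} holds for $j=0$ as well.
The condition $\sigma_0=0$ then gives $p_0=(d_0^2-(y_0^0)^2)/d_0>0$, and $\xi=y_0^0-p_0$.
By eq.~\eqref{eq:key}, these values reproduce every prescribed $\sigma_j$.

Each of the $2^h$ sets $A$ thus gives $2^h$ admissible solutions that satisfy eq.~\eqref{eq:drive}.
To check that they are nondegenerate, let primes denote a solution of the linearized equations.
For $j\in A\cup\{0\}$, eq.~\eqref{eq:mu0} gives $\gamma_j'=0$ and $\sigma_j'=0$.
For the other $j$ it gives $p_j'=0$, and eq.~\eqref{eq:key} gives $\sigma_j'=\sigma_{j-1}'$.
All $\sigma_j'$ therefore vanish, and so do all $\gamma_j'$, because the roots \eqref{eq:low} are simple.
Starting from $(y_h^0)'=0$, simplicity of the roots of eq.~\eqref{eq:high} gives $p_j'=0$ and $(y_{j-1}^0)'=0$ for $j=h,\dots,1$.
Then $\sigma_0'=0$ gives $p_0'=0$ and $\xi'=0$.

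The $4^h$ solutions consequently persist for small $\mu>0$, which proves the claim.
We fix such a $\mu$.
Every heterogeneous type now has $p_j=\mu/\gamma_j>0$ in all $N$ solutions.
This is where heterogeneity is needed.
The smaller root in eq.~\eqref{eq:low} is a saddle of the voltage and recovery variables.
A homogeneous population at that saddle emits no spikes, so synapses cannot stabilize it, whereas a heterogeneous population reports its voltage through a small firing rate.

\subsection{Stabilization of the Solutions}

\subsubsection{A Feedforward Cascade}

We next add strong synapses whose effects nearly cancel at each of the $N$ solutions.
Introduce two further unknowns $\zeta,\eta$ and the partial sums
\[
Y_j=\zeta+\sum_{l=0}^j\rho^lp_l,\qquad M_j=\eta+\sum_{l=0}^j\rho^ld_lp_l.
\]
For $0\le j\le m$, replace the inputs by
\begin{equation}\label{eq:cascade}
y_j=y_j^0+K\rho^{-j}Y_j,\qquad H_j=H_j^0+K\rho^{-j}M_j,
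\end{equation}
where $K\ge1$ and $\rho>0$.
For fixed $(\xi,\zeta,\eta)$, these inputs have the form \eqref{eq:inputs} with a nonnegative lower triangular matrix $W$.
Its diagonal entries are $K+1$ for $j\le h$ and $K-1$ for $j>h$.
We call this circuit of $m+1$ types the \textit{cascade}.

We now impose three closing conditions,
\begin{equation}\label{eq:close}
y_h^0=Y_m=M_m=0.
\end{equation}
The last two determine $\zeta$ and $\eta$.
After these are eliminated, the added terms in eq.~\eqref{eq:cascade} equal
\[
-K\sum_{l=j+1}^m\rho^{\,l-j}p_l\qquad\text{and}\qquad-K\sum_{l=j+1}^m\rho^{\,l-j}d_lp_l.
\]
Both are polynomials in $\rho$ that vanish at $\rho=0$.
For any fixed $K$ and small $\rho>0$, the $N$ solutions therefore continue to nondegenerate admissible solutions of eqs.~\eqref{eq:stat}, \eqref{eq:cascade}, and \eqref{eq:close}.

We choose $K$ large and then $\rho$ small, so that at all $N$ solutions and for all $j\le m$,
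\begin{equation}\label{eq:cond}
2y_j+d_j>0,\qquad \gamma_j^2+z_j^2+b_j\gamma_j+W_{jj}\,p_j\,(y_j+d_j/2)>0.
\end{equation}
The first inequality follows from eq.~\eqref{eq:drive}.
The second then holds for homogeneous types because $b_j>0$, and for heterogeneous types because $p_j>0$ and $K$ is large.

With $(\xi,\zeta,\eta)$ held fixed, the Jacobian of the cascade is block triangular, with one $4\times4$ block for each type.
By eq.~\eqref{eq:cond} and Lemma 2 of Appendix B, one choice of time constants makes every block Hurwitz at all $N$ solutions.
We fix these time constants.

\subsubsection{Three Slow Feedback Types}

The last three types supply $(\xi,\zeta,\eta)$ and enforce eq.~\eqref{eq:close}.
They have $\mu_j=1$, $\tau_j^u=1$, and $(d_{m+1},d_{m+2},d_{m+3})=(0,0,1)$.
We set
\[
\xi=p_{m+1}-B,\qquad \zeta=p_{m+2}+p_{m+3}-2B,\qquad \eta=p_{m+3}-B,
\]
with $B$ so large that $p_{m+1},p_{m+2},p_{m+3}$ are positive at all $N$ solutions.
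The inputs \eqref{eq:cascade} retain the form \eqref{eq:inputs}.
The new weights are $W_{j,m+1}=1$ for $j\le h$ and $W_{j,m+2}=W_{j,m+3}=K\rho^{-j}$ for $j\le m$.

Near each solution, the equilibrium of the cascade is a smooth function of $(p_{m+1},p_{m+2},p_{m+3})$.
Let $D$ be the $3\times3$ derivative of $(y_h^0,Y_m,M_m)$ along this branch.
It is a Schur complement of the Jacobian of eqs.~\eqref{eq:stat} and \eqref{eq:close}, so it is invertible.

Choose a $3\times3$ matrix $Q$ with positive entries such that, at all $N$ solutions, the three leading principal minors of $QD$ are nonzero.
This is possible because each minor is a polynomial in $Q$ that does not vanish at $Q=D^{-1}$.
For each solution, exactly one sign vector $\epsilon\in\{-1,1\}^3$ makes all leading principal minors of $\mathrm{diag}(\epsilon)QD$ positive.
We fix an $\epsilon$ that works for at least $N/8$ solutions and retain only those.

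Define $\ell=Q\,(y_h^0,Y_m,M_m)^{T}$.
Each component $\ell_\alpha$ is an affine function of $p$ whose linear coefficients $\ell_{\alpha j}$ are nonnegative.
For $\alpha=1,2,3$ and a gain $\Lambda>0$, give type $m+\alpha$ the inputs
\begin{equation}
y_{m+\alpha}=\Lambda(\ell_\alpha+\epsilon_\alpha),\qquad H_{m+\alpha}=\Lambda\sum_j\ell_{\alpha j}d_jp_j-\Lambda^2.
\end{equation}
These also have the form \eqref{eq:inputs}.
On the active branch $\gamma_{m+\alpha}=0$, the stationary equation divided by $\Lambda^2$ is
\begin{equation}
\ell_\alpha(\ell_\alpha+2\epsilon_\alpha)+\Lambda^{-1}\sum_j\ell_{\alpha j}d_jp_j+\Lambda^{-2}p_{m+\alpha}^2=0.
\end{equation}
At $\Lambda^{-1}=0$ and near $\ell=0$, these three equations are equivalent to eq.~\eqref{eq:close}, and our solutions remain nondegenerate.
For large $\Lambda$, each retained solution therefore moves by $O(1/\Lambda)$ to an admissible equilibrium of the complete circuit.

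To prove stability, we first freeze $p_{m+1},p_{m+2},p_{m+3}$.
The remaining Jacobian is block triangular.
Its cascade block is still Hurwitz for large $\Lambda$, because the cascade equations do not contain $\Lambda$.
The $(z,V,U)$ blocks of the three feedback types are Hurwitz by Lemma 2.

When all these variables are eliminated, the three synaptic equations have the right-hand sides $z_{m+\alpha}-p_{m+\alpha}$, with
\[
z_{m+\alpha}=\left(-y_{m+\alpha}^2-H_{m+\alpha}\right)^{1/2}
\]
evaluated along the equilibrium branch of the cascade.
The negative of their Jacobian is
\begin{equation}
\Lambda^2\,\mathrm{diag}(1/z_{m+\alpha})\left[\mathrm{diag}(\epsilon)\,QD+O(1/\Lambda)\right].
\end{equation}
For large $\Lambda$, its leading principal minors are positive.
By the Schur determinant formula, we can apply Lemma 1 of Appendix B three times, choosing $\tau^s_{m+1},\tau^s_{m+2},\tau^s_{m+3}$ large in turn.
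All retained equilibria are then linearly stable.

Together with Appendix A, this proves
\[
S(n,h)\ge\frac N8=\frac{4^h3^{n-h}}{648}\qquad\text{for }h\le n-4.
\]
If $h>n-4$, we carry out the construction with $n-4$ heterogeneous types, and then give $h-n+4$ of the four auxiliary types a small $c_i>0$.
These types are active in all retained equilibria, which persist and remain stable.
This gives $S(n,h)\ge4^{n-4}/8\ge2^{-11}4^h3^{n-h}$ and completes the proof of the theorem.

\section{Conclusion}

Between-type and within-type heterogeneity make separate contributions to the largest repertoire of the mean-field equations \eqref{eq:mf}.
Up to a bounded number of bits, the stable states of the best circuit encode $\log_23$ bits per homogeneous type and $2$ bits per heterogeneous type.
Matching $n$ heterogeneous types therefore takes about $1.26\,n$ homogeneous ones.
We have not optimized the constants, but eq.~\eqref{eq:main} already shows that some circuit of $25$ heterogeneous types has more stable states than any circuit of $25$ homogeneous types.

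The bounds \eqref{eq:main} also hold for the second model of Ref.~\cite{gast22}, in which the input currents are distributed instead of the thresholds.
That model replaces $\delta_ia_i$ in eq.~\eqref{eq:zw} by a constant $c_i\ge0$ and sets $\delta_i=0$ elsewhere.
The polynomials \eqref{eq:P} keep their degrees and their growth on the faces of the cube, and the change of variables in Appendix A gives eqs.~\eqref{eq:lim} exactly.
The two forms of heterogeneity, which produced similar bifurcation diagrams in Ref.~\cite{gast22}, thus also agree in the order of their largest repertoire.

These results describe the extremes of the mean-field model.
Our circuits use finely tuned couplings and widely separated time constants, and we make no claim about the sizes of the basins of attraction or about finite networks of spiking neurons.
The widths $\Delta_i$ are chosen by the construction rather than prescribed.
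The types that take four values also have $b_i<0$, the sign used for regular-spiking neurons in Ref.~\cite{gast22}.
Whether heterogeneity gives an exponential advantage when all $b_i\ge0$ remains open.

\appendix

\section{Appendixes}

\subsection{Appendix A: Rescaling and the shunting limit}

Equations~\eqref{eq:mf} follow from the multi-population equations of Ref.~\cite{gast22} on setting $x_i=\pi r_i$ and $w_i=k_i(v_i-v_{r,i})/C_i$, where $r_i$ and $v_i$ are the firing rate and the mean potential.
Our $u_i,I_i,b_i,\kappa_i,s_i,J_{ij}$ stand, in that order, for the original quantities
\[
\frac{k_iu_i}{C_i^2},\quad\frac{k_iI_i}{C_i^2},\quad\frac{b_i}{C_i},\quad\frac{k_i\tau_i^u\kappa_i}{\pi C_i^2},\quad\frac{\pi s_i}{\tau_i^s},\quad\frac{J_{ij}g_j\tau_j^s}{\pi C_i},
\]
where $g_j$ is the synaptic conductance.
We take the constant term of the voltage equation to be $kv_r\bar v_\theta$, as in the single-neuron model.
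Ref.~\cite{gast22} prints it without the factor $k$, which only shifts $I_i$.

Given the parameters of eqs.~\eqref{eq:lim} and a large number $\Theta$, choose $\kappa_i=0$ and
\begin{gather*}
\theta_i=\Theta-b_i+\bar y_i,\qquad \delta_i=\frac{c_i}{\Theta},\qquad e_{ij}=\frac\Theta2-\frac{d_j}4,\qquad J_{ij}=\frac{2W_{ij}}{\mu_j},\\
4I_i=\Theta^2-b_i^2-\delta_i^2+2\Theta\bar y_i-\bar H_i.
\end{gather*}
Use the variables $z_i=2x_i+\delta_i$ and
\[
V_i=2w_i-\Theta+b_i,\qquad U_i=4u_i-2b_i(\Theta-b_i),\qquad p_i=2s_i/\mu_i.
\]
Then $a_i=\Theta-b_i+y_i$, $\gamma_i=y_i-V_i$, and
\[
4\sum_jJ_{ij}e_{ij}s_j=2\Theta(y_i-\bar y_i)-(H_i-\bar H_i).
\]
Substitution in eqs.~\eqref{eq:mf} and \eqref{eq:zw} gives eqs.~\eqref{eq:lim} with two extra terms: $c_i(y_i-b_i)/\Theta$ on the right of the first equation, and $-c_i/(\mu_i\Theta)$ on the right of the last.

Any finite set of linearly stable admissible equilibria therefore persists, and remains stable, for large $\Theta$.
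If $z_i>0$ in the limit, then $x_i>0$ for large $\Theta$.
If $z_i=0$ in the limit, then $c_i=0$ and $\gamma_i>0$, so $x_i$ remains exactly zero.
All $\theta_i$ and $w_i$ are positive for large $\Theta$.
In particular, the factor $\mathrm{sign}(v_i-v_{r,i})$ that appears in later versions of the model \cite{gast23,gast26} equals one near these states.

Finally, eqs.~\eqref{eq:mf} are invariant when $x,w,s,\theta,\delta,e,b,\kappa$ are multiplied by $\omega>0$, $u$ and $I$ by $\omega^2$, and time and the time constants by $1/\omega$.
For prescribed $C,k,v_r,v^*$, put $\theta^*=k(v^*-v_r)/C$ and $\omega=\theta^*/\Theta$.
As $\Theta\to\infty$, the rescaled parameters satisfy $\theta_i\to\theta^*$, $\delta_i\to0$, and $e_{ij}\to\theta^*/2$.
Since $e_{ij}$ depends only on $j$, it defines one reversal potential for each type.
These are the parameter restrictions in the theorem.

\subsection{Appendix B: Linear stability of a single type}

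The first lemma is the inductive step of the Fisher--Fuller theorem \cite{fisher}.

\medskip\noindent\textbf{Lemma 1.}
\textit{Let $X$ be a real square matrix with $\det(-X)>0$, and suppose that deleting its last row and column leaves a Hurwitz matrix.
Then dividing the last row of $X$ by any sufficiently large $\tau>0$ gives a Hurwitz matrix.}

\smallskip\noindent\textit{Proof.}
As $\tau\to\infty$, all eigenvalues but one converge to those of the Hurwitz submatrix.
The remaining eigenvalue tends to zero and is simple, hence real.
The sign of the determinant makes it negative. \hfill$\square$

\medskip\noindent\textbf{Lemma 2.}
\textit{Consider one type of eqs.~\eqref{eq:lim} at finitely many admissible equilibria, with the synaptic variables of all other types frozen at their values in each equilibrium.}

\textit{(a) If $c=0$ and $b>0$, the $(z,V,U)$ block of its Jacobian is Hurwitz for every $\tau^u>0$.}

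\textit{(b) Suppose that either $c=0$ and $b>0$, or $c>0$ and $b<0$.
If eq.~\eqref{eq:cond} holds at each equilibrium, then one choice of $\tau^u,\tau^s$ makes the $(z,V,U,p)$ block Hurwitz at all of them.}

\smallskip\noindent\textit{Proof.}
Write $W$ for the self-coupling.
Before its last two rows are divided by $\tau^u$ and $\tau^s$, the block is
\[
X=\begin{pmatrix}
-\gamma&z&0&-Wz\\
-z&-\gamma&-1/2&W(b-V-d/2)\\
0&2b&-1&0\\
1/\mu&0&0&-1
\end{pmatrix}.
\]
Using $z=\mu p$ and $V+\gamma=y$, we find
\[
\det(-X)=\gamma^2+z^2+b\gamma+Wp\,(y+d/2).
\]

(a) The eigenvalues of the $(z,V,U)$ block are the roots of
\[
(1+\tau^u\lambda)\left[(\lambda+\gamma)^2+z^2\right]+b(\lambda+\gamma).
\]
If $\gamma=0$ and $z>0$, this is $\tau^u\lambda^3+\lambda^2+(\tau^uz^2+b)\lambda+z^2$, which satisfies the Routh--Hurwitz conditions because $b>0$.
If $z=0$ and $\gamma>0$, it is $\lambda+\gamma$ times a quadratic with positive coefficients.

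(b) Equation~\eqref{eq:cond} gives $\det(-X)>0$.
In the first case, take $\tau^u=1$ and apply part (a) and Lemma 1 with $\tau^s$ large.
In the second case $\gamma>0$, so the $(z,V)$ block, with eigenvalues $-\gamma\pm iz$, is Hurwitz.
The principal minor of $-X$ on $(z,V,p)$ is
\[
\gamma^2+z^2+Wp\,(y+d/2-b)>0.
\]
Apply Lemma 1 first with $\tau^s$ large and then with $\tau^u$ large.
There are finitely many equilibria, so the same time constants serve for all. \hfill$\square$

\subsection{Appendix C: Model parameters}

Table~\ref{tab:par} collects the single-type parameters of the construction for $h\le m=n-4$, with $\beta=h+1$.

\begin{table}[h]
\caption{Parameters of the cell types in eqs.~\eqref{eq:lim}\label{tab:par}}
\begin{ruledtabular}
\begin{tabular}{llcccc}
Type $j$&Role&$c_j$&$b_j$&$\mu_j$&$d_j$\\
\colrule
$0$&always active&$0$&$3/2$&$\mu$&$2\beta\,3^h$\\
$1,\dots,h$&four values each&$\mu^2$&$-\beta$&$\mu$&$2\beta\,3^{h-j}$\\
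$h+1,\dots,m$&three values each&$0$&$3/2$&$1$&$6$\\
$m+1,\ m+2$&slow feedback&$0$&$3/2$&$1$&$0$\\
$m+3$&slow feedback&$0$&$3/2$&$1$&$1$\\
\end{tabular}
\end{ruledtabular}
\end{table}

The free quantities are fixed in the following order, each depending only on those before it:
$\mu$ small; $K$ large; $\rho$ small; the time constants of the cascade; $B$ large; $Q$ and $\epsilon$; $\Lambda$ large; the three slow synaptic time constants; the values $c_i$ of the auxiliary types, if these are to be heterogeneous; and $\Theta$ large.

\end{document}
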